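# Cramming Thompson Sampling without a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cram method evaluates the final policy of a contextual bandit algorithm with the data that trained it. Its guarantees assume that the policies stabilize quickly. We ask whether Thompson Sampling, which can violate this assumption when arms cross or tie, needs it at all. For linear Thompson Sampling with a fixed amount of uniform exploration, we prove that the unmodified cram interval has asymptotically exact coverage, uniformly over bounded linear models with an intercept and homoscedastic errors. No margin condition is imposed. Under ties, instability inflates the variance by a factor of order $\log T$, and this inflation itself produces normality. For Thompson Sampling with an arbitrary prior, the Bayes squared errors of cram at all horizons up to $N$ sum to $O(\log N)$, whatever the complexity of the model. For prior-almost every environment, the interval is valid with root-$T$ width outside a set of horizons of logarithmic density zero. No estimator can avoid exceptional horizons.

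**Key Words:** adaptive experiments, martingales, on-policy evaluation, tied arms, uniform inference

## 1 Introduction

Thompson Sampling is a standard way to personalize decisions during an experiment. When the experiment ends, one wants to know the value of the policy it has learned. The cram method of Jia, Imai and Li (2024) provides a confidence interval for this value without a test set, by evaluating each policy update on the observations that follow it.

The theory of cram requires the expected size of the $t$th update to be $o(t^{-1-\delta})$ with $\delta>0$. Jia et al. verify this for linear bandits in which the best arm leads by a fixed amount at every context. If the contexts have connected support, this forces one arm to be best everywhere. Without such separation the condition can fail (Proposition 1), and Whitehouse, Brunskill and Syrgkanis (2026) caution that cram may be invalid when the policy does not converge. Yet the simulations of Jia et al. include a design in which all arms are tied, and they report no loss of coverage.

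In this paper, we ask whether Thompson Sampling has some other property that makes cramming work. It does. Its updates are exactly or approximately martingale increments, so large updates cancel. We use this in two settings.

In Section 4.2, we prove that the cram interval is *uniformly* valid for linear Thompson Sampling. This covers crossing arms, exact ties, and gaps that shrink with the horizon at any rate. The estimator, its variance estimator and the normal critical value are all unchanged.

In Section 4.3, we drop the linear model and allow any prior on any class of environments. Cram then attains the root-$T$ rate at almost every horizon, however slowly the algorithm learns. We also show that "almost" cannot be removed, even for an evaluator who knows the prior and the algorithm.

### Related literature

The closest work is Jia et al. (2024). Pardeshi, Wilder and Singh (2025) estimate the current loss of an online learner by a related recursion. Both derive normality from a stability condition. To our knowledge, no earlier result gives exact asymptotic coverage for the value of the final Thompson Sampling policy under ties, or a root-$T$ evaluation rate under an arbitrary prior.

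Ties are a known obstacle to inference. Under ties, Thompson Sampling has random limiting allocations and non-normal sample means (Zhang, Janson and Murphy, 2020; Kalvit and Zeevi, 2021; Han, 2026). Existing remedies reweight the estimator (Hadad et al., 2021; Bibaut et al., 2021), stabilize the algorithm (Halder, Pan and Khamaru, 2025; Yan and Zhong, 2026), or use critical values that depend on the number of tied arms (Han, 2026). They concern fixed parameters, as does the margin-free inference of Whitehouse et al. (2026) on the improvement achieved by the best policy in a class. Our estimand depends on the data.

The martingale property of posterior sampling probabilities is well known (e.g., Kalkanli and Özgür, 2020), and Russo and Van Roy (2016) use a similar finite budget of information to bound regret. Our lower bound adapts the coding and parity constructions of Elder (2016), Gastpar et al. (2024) and Feldman et al. (2026) to Thompson Sampling with a single prior.

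## 2 Problem formulation

There are $K\ge2$ arms. The contexts and potential rewards $(X_t,R_t(1),\dots,R_t(K))$ are i.i.d. from an environment $P$. The policy $\pi_t$ is a function of the history $H_t$. The action $A_t$ is drawn from $\pi_{t-1}(X_t,\cdot)$, and we observe $R_t=R_t(A_t)$.

Let $\mu_a(x)=\mathbb E[R(a)\mid X=x]$. Let $a^*(x)$ be the smallest index maximizing $\mu_a(x)$, and let $g(x)\ge0$ be the gap between the two largest of these means. For any function $f(x,a)$, define
$$V(f)=\mathbb E_X\sum_a f(X,a)\mu_a(X),\qquad \|f\|_p=\big(\mathbb E_X|f(X,\cdot)|^p\big)^{1/p},\qquad \|f\|=\|f\|_2 .$$
Here $\mathbb E_X$ averages over a fresh context, and $|\cdot|$ is the Euclidean norm. The estimand is $V(\pi_T)$.

Thompson Sampling computes a posterior probability $p_t(x,a)$ that arm $a$ is best at $x$. Unless stated otherwise, we fix $0<c<1/K$ and use
$$\pi_t=c+(1-Kc)\,p_t. \tag{1}$$
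Let $\pi^*(x,a)=c+(1-Kc)\mathbb I\{a=a^*(x)\}$, and let $\sigma_*^2$ be the variance of one reward under $\pi^*$.

## 3 The cram method

Write $n=T-1$ and $\Delta_s=\pi_s-\pi_{s-1}$, and let
$$\Gamma_k(f)=\frac{R_k\,f(X_k,A_k)}{\pi_{k-1}(X_k,A_k)},\qquad w_t=\frac{\pi_1}{n}+\sum_{s=2}^t\frac{\Delta_s}{T-s}\quad(1\le t\le n).$$

**Definition 1 (Crammed estimators; Jia et al., 2024).** With "var" denoting the empirical variance with divisor $T-t$,
$$\widehat V_T=\sum_{t=1}^n\Gamma_{t+1}(w_t),\qquad \hat v_T^2=n\sum_{t=1}^n\operatorname{var}\{\Gamma_k(w_t):t<k\le T\}.$$
The cram interval treats $W_T=\sqrt n\,\{\widehat V_T-V(\pi_T)\}/\hat v_T$ as standard normal.

The weights satisfy $\sum_tw_t=\pi_n$. As in Jia et al., we write $w_t=\pi_t/n+u_t$, where
$$u_t=\sum_{s=2}^t\frac{s-1}{n(T-s)}\Delta_s=\sum_{r=1}^{t-1}\frac{\pi_t-\pi_r}{(T-r)(T-r-1)}. \tag{2}$$
Since $\Gamma_{t+1}(\pi_t)=R_{t+1}$, the estimator is the average reward plus a correction. Stability makes the noise in the correction negligible. Below, that noise may be the dominant term.

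## 4 Statistical inference without stability

### 4.1 Linear Thompson Sampling need not be stable

**Assumption 1 (Linear model).** The context $X\in\mathbb R^d$ has first coordinate $1$, and satisfies $|X|\le L$ and $\mathbb E XX^\top\succeq\lambda_0I$ with $\lambda_0>0$. The rewards are $R(a)=X^\top\theta_a+\epsilon$ with $|\theta_a|\le L$. The error $\epsilon$ is independent of $X$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

Let $\mathcal P$ be the class of these environments for fixed $K,d,L,\lambda_0$ and a fixed error distribution. For a ridge parameter $\lambda>0$, put
$$G_{t,a}=\lambda I+\sum_{s\le t:\,A_s=a}X_sX_s^\top,\qquad \hat\theta_{t,a}=G_{t,a}^{-1}\sum_{s\le t:\,A_s=a}X_sR_s .$$
Linear Thompson Sampling takes $p_t(x,a)$ to be the probability that $a$ maximizes $x^\top\tilde\theta_a$, for independent draws $\tilde\theta_a\sim\mathcal N(\hat\theta_{t,a},G_{t,a}^{-1})$.

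The stability condition is $t^{1+\delta}\,\mathbb EQ_t\to0$, where $Q_t=\max_a\mathbb E_X|\Delta_t(X,a)|$.

**Proposition 1 (Failure of stability).** *There is a constant $C$ such that, for all $P\in\mathcal P$ and $t\ge C$,*
$$\mathbb EQ_t\ \ge\ C^{-1}\,t^{-1/2}\,\mathbb P\{g(X)\le t^{-1/2}\}.$$

Appendix S2 contains the proof. Suppose that $K=2$ and the difference between the two means is uniform on $[-1,1]$. Then $\mathbb EQ_t\ge1/(Ct)$, so stability fails for every $\delta>0$. If ties have positive probability, the lower bound is of order $t^{-1/2}$.

### 4.2 Uniform asymptotic normality

**Theorem 1 (Uniform validity).** *For linear Thompson Sampling,*
$$\lim_{T\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{x\in\mathbb R}\ \big|\mathbb P(W_T\le x)-\Phi(x)\big|=0 .$$

**Corollary 1 (Width of the interval).** *Uniformly over $\mathcal P$, we have $\hat v_T^2=O_P(\log T)$. For fixed $P\in\mathcal P$:*

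*(a) If $\mathbb P\{g(X)=0\}>0$, then also $(\log T)/\hat v_T^2=O_P(1)$.*

*(b) If $\mathbb P\{g(X)\le\delta\}=O(\delta^\gamma)$ as $\delta\downarrow0$ for some $\gamma>0$, then $\hat v_T^2\to\sigma_*^2$ in probability.*

These results are proved in Appendices S1 and S2. In case (b), the interval is asymptotically as short as the usual interval from $T$ fresh rewards under $\pi^*$.

The mechanism is as follows. Under ties, a late update $\Delta_s$ has size $T^{-1/2}$ and is evaluated on $T-s$ observations. It contributes about $1/\{T(T-s)\}$ to the variance, for a total of order $(\log T)/T$. Nearly all of this total comes from the last $T/\log^3T$ steps, during which the state of the algorithm barely moves. The correction is therefore conditionally normal, and it dominates the non-normal part of the error.

For intermediate gaps, the data determine whether the average reward or the correction dominates. This selection could destroy normality. However, it is driven by the estimated *contrasts* between arms. With an intercept and a common error variance, these are asymptotically independent of the average reward.

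### 4.3 Thompson Sampling with an arbitrary prior

Let $\Pi$ be any prior on a measurable family of environments $P_\vartheta$, with standard Borel parameter and context spaces. Set
$$p_t(x,a)=\mathbb P_\Pi\{a^*_\vartheta(x)=a\mid H_t,\ X_{t+1}=x\},\qquad\pi_t(x,\cdot)=\phi(p_t(x,\cdot)).$$
Here $\phi$ is any 1-Lipschitz map from probability vectors to probability vectors with entries at least $c$. Examples are (1) and Euclidean projection, which for two arms is ordinary truncation. The subscript $\Pi$ indicates averaging over the prior, and the subscript $\vartheta$ indicates a fixed environment.

**Theorem 2 (Cumulative evaluation error).** *If $\mathbb E_\vartheta[R(a)^2\mid X]\le B$ for all $\vartheta$ and $a$, then for every $N\ge2$,*
$$\sum_{T=2}^N\mathbb E_\Pi\{\widehat V_T-V(\pi_T)\}^2\ \le\ \frac{18B}{c}\,(1+\log N).$$

See Appendix S3 for the proof. The order $\log N$ is optimal. If all arms are Bernoulli with one common, uniformly distributed mean, the Bayes risk at horizon $T$ is already $1/\{6(T+2)\}$.

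For frequentist coverage, we keep only the moment conditions of Jia et al.

**Assumption 2 (Moments).** For $\Pi$-almost every $\vartheta$ and every $a$, the function $\mathbb E_\vartheta[R(a)^2\mid X]$ is bounded, $\mathbb V_\vartheta(R(a)\mid X)$ is bounded away from zero, and $\mathbb E_\vartheta R(a)^4<\infty$.

Let $\bar\rho_t=\mathbb E_\Pi\mathbb E_X\{1-p_t(X,a^*_\vartheta(X))\}$ be the probability that a posterior draw misses $a^*$.

**Theorem 3 (Validity at almost every horizon).** *Under Assumption 2, the following holds for $\Pi$-almost every $\vartheta$. The policies converge almost surely to a limit $\pi_\infty$, with reward variance $\sigma_\infty^2\in(0,\infty)$. There is a nonrandom set $E_\vartheta\subset\{2,3,\dots\}$ with*
$$\sum_{T\in E_\vartheta}\frac1{T\log T}<\infty \tag{3}$$
*such that, under $\mathbb P_\vartheta$ and as $T\to\infty$ outside $E_\vartheta$,*
$$W_T\xrightarrow{d}\mathcal N(0,1),\qquad\hat v_T^2\xrightarrow{p}\sigma_\infty^2. \tag{4}$$
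*If $\sum_t\bar\rho_t/t<\infty$, one can take $\sum_{T\in E_\vartheta}1/T<\infty$.*

**Corollary 2 (Decaying exploration).** *Suppose that $\pi_t$ is given by (1) with $c$ replaced by $c_t=c(t+1)^{-\eta}$, where $0<\eta<1$. If Assumption 2 holds and $\sum_tt^{\eta-1}\bar\rho_t<\infty$, then (3) and (4) remain true.*

Both are proved in Appendix S4. By Kronecker's lemma, (3) implies that $E_\vartheta$ has logarithmic density zero. Under the last condition of Theorem 3, it has ordinary density zero. The next result shows that it cannot be taken finite in general.

**Theorem 4 (Exceptional horizons are unavoidable).** *Let $K=2$, use (1), and let $\varepsilon_T\to0$ be any positive sequence. There is a prior with bounded rewards, satisfying Assumption 2, such that every sequence of estimators $\widetilde V_T(H_T)$ has*
$$\limsup_{T\to\infty}\ \mathbb P_\Pi\{|\widetilde V_T-V(\pi_T)|>\varepsilon_T\}\ \ge\ 1/12 .$$

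The construction is in Appendix S5.

## 5 Concluding remarks

For Thompson Sampling, martingale structure can replace stability as the justification for cramming. It gives uniform validity in linear models, and validity at almost every horizon under any prior.

The results have limits. Theorem 1 uses the mixture (1) with fixed $c$, and does not cover the truncation or decaying clipping in the experiments of Jia et al. Its proof gives only slowly vanishing errors, and we have not studied finite-sample accuracy. The factor $\log T$ under ties describes the cram interval and is not a lower bound for other intervals. We leave open whether Theorem 1 extends to heteroscedastic errors or to UCB.

# Supplementary Appendix

Fix an environment, and let $\mathcal F_t$ be the information at time $t$. If $\mathbb E[R(a)^2\mid X]\le B$, then every $\mathcal F_{k-1}$-measurable $f$ satisfies
$$\mathbb E[\Gamma_k(f)\mid\mathcal F_{k-1}]=V(f),\qquad V(f)^2\le\mathbb E[\Gamma_k(f)^2\mid\mathcal F_{k-1}]\le(B/c)\|f\|^2. \tag{S1}$$
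For an adapted sequence $f=(f_t)_{t\le n}$ and an array $(\chi_{tk})_{1\le t<k\le T}$, define
$$M(f)=\sum_t\{\Gamma_{t+1}(f_t)-V(f_t)\},\qquad \mathsf v\{\chi_{tk}\}^2=\sum_t\operatorname{var}\{\chi_{tk}:t<k\le T\}.$$
Then $\widehat V_T-V(\pi_n)=M(w)$ and $\hat v_T=\mathsf v\{\Gamma_k(\sqrt n\,w_t)\}$. The map $\mathsf v$ is a seminorm, and $\mathbb E\,\mathsf v\{\chi_{tk}\}^2\le\sum_t\max_k\mathbb E\chi_{tk}^2$. Hence
$$\max\big(\mathbb EM(f)^2,\ \mathbb E\,\mathsf v\{\Gamma_k(f_t)\}^2\big)\le(B/c)\sum_t\mathbb E\|f_t\|^2. \tag{S2}$$
We call $f$ *negligible* if $\sum_t\mathbb E\|f_t\|^2\to0$.

We use two published results.

* **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Suppose that the fourth moments of a martingale difference array sum to $o(1)$, and that its conditional variances sum to $\varsigma^2+o_P(1)$ for a constant $\varsigma^2$. Then its row sums converge to $\mathcal N(0,\varsigma^2)$. If all rows share one filtration, $\varsigma^2$ may be random, and the convergence to the normal mixture is stable.
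* **Yurinskii's coupling** (Pollard, 2002, Chapter 10, Theorem 10). Let $S$ be a sum of independent centered vectors in $\mathbb R^k$ whose third absolute moments sum to $b$. For each $\delta>0$ there is a centered Gaussian vector $\xi$, with the covariance of $S$, such that $\mathbb P(|S-\xi|>3\delta)\le C\beta(1+|\log\beta|/k)$, where $\beta=bk/\delta^3$.

## S1 Proof of Theorem 1

### S1.1 Notation and lemmas

Constants $C$ depend only on $c$, $\lambda$, the class $\mathcal P$, and any moment order $p\ge2$ in use.

Let $U_k$ be i.i.d. uniform variables, and let $A_k^\pi$ be the $U_k$-quantile of $\pi(X_k,\cdot)$. We take $A_k=A_k^{\pi_{k-1}}$ and $\mathcal F_t=\sigma(X_k,U_k,\epsilon_k:k\le t)$. Define $\Gamma_k^\pi$ like $\Gamma_k$, using the action $A_k^\pi$, its reward, and the denominator $\pi$. For $\mathcal F_{k-1}$-measurable policies $\pi,\pi'\ge c$ and functions $f$,
$$\begin{aligned}\mathbb P(A_k^\pi\ne A_k^{\pi'}\mid\mathcal F_{k-1},X_k)&\le C|\pi-\pi'|(X_k),\\ \mathbb E[\{\Gamma_k^\pi(f)-\Gamma_k^{\pi'}(f)\}^2\mid\mathcal F_{k-1}]&\le C\,\mathbb E_X\big[|f|^2|\pi-\pi'|\big].\end{aligned} \tag{S3}$$
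The second bound follows from the first by splitting according to whether the two actions agree.

Let $\beta_0=1/(\lambda+L^2)$. For $\alpha\in\mathbb R^K$ and $\beta\in[\beta_0,\infty)^K$, let $\Psi_a(\alpha,\beta)$ be the probability that the $a$th of $K$ independent variables $\mathcal N(\alpha_j,\beta_j)$ is the largest. Put $J_{aj}=\partial\Psi_a/\partial\alpha_j$.

**Lemma 1.** *(i) The first and second derivatives of $\Psi$ are bounded.*

*(ii) $|J|^2\le C(1-\Psi_a)$ for every $a$.*

*(iii) $|J|\ge\exp\{-C(1+\gamma^2+\max_a\beta_a)\}$, where $\gamma$ is the gap between the two largest $\alpha_a$.*

*(iv) $|\nabla_{\alpha,\beta}J|\le C(\ell|J|+e^{-\ell})$ for every $\ell\ge1$.*

For a scale $N\ge2$ and $N/2\le t\le N$, define the state $Z_t=(b_{t,a},S_{t,a})_{a\le K}$ by
$$b_{t,a}=\sqrt N(\hat\theta_{t,a}-\theta_a),\qquad S_{t,a}=NG_{t,a}^{-1}.$$
It lies in the convex set $\mathcal S=\{(b_a,S_a)_a:S_a\succeq\beta_0I\}$. For $z\in\mathcal S$ and a context $x$, evaluate $c+(1-Kc)\Psi$ and $J$ at
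$$\alpha_a=\sqrt N\,x^\top\theta_a+x^\top b_a,\qquad\beta_a=x^\top S_ax,$$
and call the results $\pi^z(x)$ and $J^z(x)$. Here $\beta_a\ge\beta_0$ because $|x|\ge1$. Thus $\pi_t=\pi^{Z_t}$. Define
$$h^z_{x',a'}(x,a)=(1-Kc)\,J^z_{aa'}(x)\,x^\top S_{a'}x'.$$
Since $|z|\ge\beta_0$, Lemma 1(i) gives the pointwise bounds
$$|\pi^z-\pi^{z'}|\le C|z-z'|,\qquad|h^z|\le C|z|,\qquad|h^z-h^{z'}|\le C|z|\,|z-z'|. \tag{S4}$$

**Lemma 2.** *For $N/2\le t\le k\le N$, we have $\mathbb E|Z_t|^p\le C$ and $\mathbb E|Z_k-Z_t|^p\le C\{(k-t)/N\}^{p/2}$. If also $t-1\ge N/2$, then*
$$\Delta_t=N^{-1/2}\epsilon_t\,h^{Z_{t-1}}_{X_t,A_t}+r_t,\qquad\sup_x\mathbb E|r_t(x)|^2\le C/N^2 .$$

**Lemma 3.** *Let $\rho_t=\mathbb E\,\mathbb E_X\{1-p_t(X,a^*(X))\}$. For $t\ge2$ and $\delta>0$,*
$$\rho_t\le\mathbb P\{g(X)\le\delta\}+C(t\delta^2)^{-p}.$$
*Moreover $n\,\mathbb E\|\Delta_T\|^2\le C(\sqrt{\rho_n}+1/T)$, and for $1\le r\le\tau\le n$,*
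$$n\sum_{t=r}^n\mathbb E\|u_{t\wedge\tau}-u_r\|^2\le C\sum_{s=r+1}^\tau\frac{\sqrt{\rho_{s-1}}}{T-s}+C\,\frac{T-r}{T}.$$

Let $q_z(f)$ be the variance of $\Gamma_1^{\pi^z}(f)$, which is a quadratic form in $f$. Put
$$\kappa(z)=\sigma^2\,\mathbb E_{X'}\sum_{a'}\pi^z(X',a')\,q_z(h^z_{X',a'}).$$

**Lemma 4.** *(i) $\sigma^2\|f\|^2\le q_z(f)\le C\|f\|^2$ and $C^{-1}\|J^z\|^2\le\kappa(z)\le C|z|^2\|J^z\|^2$.*

*(ii) Adding the same vector to every $b_a$ does not change $\kappa(z)$.*

*(iii) Suppose $|z|,|z'|\le A$ and $|z-z'|\le\delta/\ell$, where $\delta\le1\le\ell$. Then $|\kappa(z)-\kappa(z')|\le C_A\,\delta\,\{\kappa(z')+e^{-2\ell}\}$.*

The lemmas are proved in Appendix S6. We also need a summation bound. Suppose $\eta_s=\eta_s'+\eta_s''$, where the $\eta'_s$ are martingale differences and $\mathbb E\|\eta''_s\|^2\le a$. Then
$$\sum_{t=r+1}^n\mathbb E\Big\|\sum_{s=r+1}^t\frac{\eta_s}{T-s}\Big\|^2\le2\sum_{s=r+1}^n\frac{\mathbb E\|\eta'_s\|^2}{T-s}+4a(n-r). \tag{S5}$$
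To see this, expand the squares. The pair $(s,s')$ receives the total weight $1/\max(T-s,T-s')$, and these weights sum to at most $2(n-r)$.

### S1.2 Reduction to four conditions

It suffices to prove $W_T\to\mathcal N(0,1)$ along an arbitrary sequence of environments $P_T\in\mathcal P$. Use the scale $N=T$, and set
$$\ell=\log\log T,\qquad m=\lfloor T/\log^3T\rfloor,\qquad\tau=T-m,\qquad\nu=\mathbb P\{Tg(X)^2\le\sqrt\ell\}.$$
We freeze the algorithm at time $\tau$. For $s>\tau$, let $A'_s=A_s^{\pi_\tau}$, $\Gamma'_s=\Gamma_s^{\pi_\tau}$ and $\zeta_s=\epsilon_sh^{Z_\tau}_{X_s,A'_s}$. Define the early and late weights
$$f_t=n^{-1/2}\pi_t+\sqrt n\,u_{t\wedge\tau},\qquad y_t=\sum_{s=\tau+1}^t\frac{\zeta_s}{T-s},$$
with $y_t=0$ and $\Gamma'_k(y_t)=0$ for $t\le\tau$. Finally, let
$$Y=\sum_t\{\Gamma'_{t+1}(y_t)-V(y_t)\},\qquad\hat\Lambda=\mathsf v\{\Gamma'_k(y_t)\}^2,\qquad\kappa=\kappa(Z_\tau),\qquad\Lambda=\kappa\log T.$$

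We will verify the following conditions.

**(C1)** We have $M(\sqrt n\,w)=M(f)+Y+o_P(1)$ and $\hat v_T=\mathsf v\{\Gamma_k(f_t)+\Gamma'_k(y_t)\}+o_P(1)$.

**(C2)** We have $\hat\Lambda-\Lambda=o_P(1+\Lambda)$ and $Y=O_P(\sqrt{1+\Lambda})$. For uniformly bounded $\mathcal F_\tau$-measurable $\omega_T$,
$$\mathbb E\big[e^{i\omega_TY/\sqrt{1+\Lambda}}\mid\mathcal F_\tau\big]=e^{-\omega_T^2\Lambda/(2+2\Lambda)}+o_P(1).$$

**(C3)** The variables $M(f)$, $\mathsf v\{\Gamma_k(f_t)\}$ and $\sqrt n\,V(\Delta_T)$ are $O_P(\sqrt\ell)$. If $\nu\ge\ell^{-4}$, then $\Lambda/\ell\to\infty$ in probability.

**(C4)** If $\nu<\ell^{-4}$, there are independent variables $D\sim\mathcal N(0,\sigma_*^2)$ and $\Lambda^\circ\ge0$ such that
$$M(f)-\sqrt n\,V(\Delta_T)=D+o_P(1),\qquad\hat v_T=(\sigma_*^2+\hat\Lambda)^{1/2}+o_P(1),\qquad\Lambda-\Lambda^\circ=o_P(1+\Lambda^\circ).$$
Both are $\mathcal F_\tau$-measurable once an independent uniform variable is added to $\mathcal F_\tau$.

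These conditions imply the theorem. By passing to subsequences, we may assume that either $\nu\ge\ell^{-4}$ for all $T$ or $\nu<\ell^{-4}$ for all $T$.

In the first case, (C1)–(C3) give $W_T=Y/\sqrt{1+\Lambda}+o_P(1)$ with $\Lambda\to\infty$. By (C2), this converges to $\mathcal N(0,1)$.

In the second case, $W_T=(D+Y)/\sqrt{\sigma_*^2+\Lambda}+o_P(1)$, where $\sigma^2\le\sigma_*^2\le C$. Condition on $\mathcal F_\tau$, apply (C2), and then replace $\Lambda$ by $\Lambda^\circ$. This gives
$$\mathbb Ee^{i\omega W_T}=\mathbb E\exp\Big\{\frac{i\omega D}{\sqrt{\sigma_*^2+\Lambda^\circ}}-\frac{\omega^2\Lambda^\circ}{2(\sigma_*^2+\Lambda^\circ)}\Big\}+o(1)=e^{-\omega^2/2}+o(1),$$
where the last step uses the independence of $D$ and $\Lambda^\circ$.

### S1.3 Proof of Condition (C1)

By (2),
$$\sqrt n\,w_t-f_t-y_t=\sum_{s=\tau+1}^t\frac{\eta_s}{T-s},\qquad\eta_s=\frac{s-1}{\sqrt n}\Delta_s-\zeta_s.$$
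By Lemma 2, $\eta_s$ equals the martingale difference
$$\eta'_s=\epsilon_s\Big\{\frac{s-1}{\sqrt{nT}}\,h^{Z_{s-1}}_{X_s,A_s}-h^{Z_\tau}_{X_s,A'_s}\Big\}$$
plus a term with mean square at most $C/T$. The fraction in this display is $1+O(m/T)$. Hence (S3), (S4), Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E\|\eta_s'\|^2\le C\sqrt{m/T}$. Since $\sqrt{m/T}\log T\to0$, (S5) shows that $\sqrt n\,w-f-y$ is negligible.

It remains to replace $\Gamma_k(y_t)$ by $\Gamma'_k(y_t)$. Write $q=q_{Z_\tau}$. Given $\mathcal F_\tau$, the $\zeta_s$ are i.i.d. and centered, and $q(\zeta_s)$ has mean $\kappa$. By (S4) and Lemma 4(i), and then by expanding the fourth power,
$$\mathbb E[\|\zeta_s\|_4^4\mid\mathcal F_\tau]\le C|Z_\tau|^2\kappa,\qquad\mathbb E[\|y_t\|_4^4\mid\mathcal F_\tau]\le\frac{C|Z_\tau|^2\kappa}{(T-t)^2}. \tag{S6}$$
As $\kappa\le C|Z_\tau|^2$, (S3) and the Cauchy–Schwarz inequality yield
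$$\mathbb E\{\Gamma_k(y_t)-\Gamma'_k(y_t)\}^2\le\frac{C\sqrt{m/T}}{T-t}.$$
These bounds sum over $t$ to $o(1)$. For $k=t+1$ the differences are martingale differences. The replacement therefore changes both $M$ and $\mathsf v$ by $o_P(1)$.

### S1.4 Proof of Condition (C2)

The conditional law of $(Y,\hat\Lambda)$ depends on $\mathcal F_\tau$ only through $Z_\tau$, which is tight. It thus suffices to treat bounded deterministic sequences $Z_\tau$ and $\omega_T$. We may also assume that $\omega_T$ and $\Lambda/(1+\Lambda)$ converge. In this subsection, expectations are conditional and constants may depend on the bound on $Z_\tau$.

The predictable variation of $Y$ is
$$\sum_tq(y_t)=\sum_{\tau<s,s'\le n}\frac{q(\zeta_s,\zeta_{s'})}{\max(T-s,T-s')},$$
where $q(\cdot,\cdot)$ is the associated bilinear form. Its mean is $\kappa\sum_{k<m}1/k=\Lambda\{1+o(1)\}$.

By (S6), the diagonal part has variance at most $C\kappa$. The terms with $s<s'$ are centered and uncorrelated, and $\mathbb Eq(\zeta_s,\zeta_{s'})^2\le\kappa^2$. Fewer than $k$ of them have weight $1/k$. The total variance is therefore at most
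$$C(\kappa+\kappa^2\log T)=C(\Lambda+\Lambda^2)/\log T.$$
Thus $\sum_tq(y_t)=\Lambda+o_P(1+\Lambda)$.

By (S6), $\mathbb E\Gamma'_k(y_t)^4\le C\kappa/(T-t)^2$. The fourth moments of the increments of $Y/\sqrt{1+\Lambda}$ consequently sum to at most $C/\log T$. The martingale central limit theorem proves the claims about $Y$.

For $j$ i.i.d. copies of a variable $\chi$, the empirical variance satisfies
$$\mathbb E|\operatorname{var}-\mathbb V\chi|\le C(\mathbb E\chi^4/j)^{1/2}. \tag{S7}$$
Given $\mathcal F_t$, the variables $\Gamma'_k(y_t)$ for $k>t$ are i.i.d. with variance $q(y_t)$. Hence
$$\mathbb E\Big|\hat\Lambda-\sum_tq(y_t)\Big|\le C\sqrt\kappa\sum_jj^{-3/2}\le\frac{C(1+\Lambda)}{\sqrt{\log T}},$$
which proves the claim about $\hat\Lambda$.

### S1.5 Proof of Condition (C3)

Lemma 3 with $r=1$ and $\rho_s\le1$ gives $\sum_t\mathbb E\|f_t\|^2\le C\{1+\log(T/m)\}\le C\ell$. It also gives $n\,\mathbb E\|\Delta_T\|^2\le C$. The first claim follows from (S1) and (S2).

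If $Tg(x)^2\le\sqrt\ell$, the two largest $\alpha_a$ differ by at most $\ell^{1/4}+2L|Z_\tau|$. Lemmas 1(iii) and 4(i), together with $\log T=e^\ell$, give
$$\Lambda\ge C^{-1}\nu\exp\{\ell-C\sqrt\ell-C|Z_\tau|^2\}.$$
This proves the second claim.

### S1.6 Proof of Condition (C4)

Let $t_0=\lceil T\ell^{-1/4}\rceil$. Lemma 3 with $\delta^2=\sqrt\ell/T$ and $p=16$ shows that
$$\rho_t\le C\ell^{-4}\qquad(t\ge t_0). \tag{S8}$$
In particular, $\sqrt n\,V(\Delta_T)=o_P(1)$. Note also that $\mathbb E\|\pi_t-\pi^*\|^2$ and $\mathbb E\|\pi_t-\pi^*\|_1$ are at most $2\rho_t$.

**The early term is an i.i.d. average.** Let $r=T-t_0$, so that $t_0<r<\tau$ for large $T$. For $t\le r$, split the second sum in (2) at $t_0$ to obtain
$$(\mathbb E\|u_t\|^2)^{1/2}\le Ct_0/T^2+C\ell^{-2}/t_0=o(1/T).$$
By Lemma 3 and (S8),
$$n\sum_{t\ge r}\mathbb E\|u_{t\wedge\tau}-u_r\|^2\le C\ell^{-1}+Ct_0/T\to0.$$
Hence $f_t-n^{-1/2}\pi^*\mathbb I\{t_0\le t<\tau\}$ is negligible.

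Let $A^*_k=A_k^{\pi^*}$ and $R_k^*=R_k(A^*_k)=\Gamma_k^{\pi^*}(\pi^*)$. By (S3) and (S8), $\mathbb E\{\Gamma_k(\pi^*)-R^*_k\}^2\le C\ell^{-4}$ for $k>t_0$. Therefore
$$M(f)=T^{-1/2}\sum_{s=t_0+1}^\tau\{R^*_s-V(\pi^*)\}+o_P(1).$$
Likewise, $\Gamma_k(f_t)$ may be replaced in (C1) by $n^{-1/2}R_k^*\mathbb I\{t_0\le t<\tau\}$. This array and $\Gamma'_k(y_t)$ occupy different rows $t$, so their squared seminorms add. By (S7), $\hat v_T=(\sigma_*^2+\hat\Lambda)^{1/2}+o_P(1)$.

**Gaussian approximation of the state.** Consider the sums
$$T^{-1/2}\sum_{s=t_0+1}^\tau\{X_s^\top\theta_{A_s^*}-V(\pi^*)\},\qquad T^{-1/2}\sum_{s=t_0+1}^\tau\mathbb I\{A_s^*=a\}X_s\epsilon_s\quad(a\le K).$$
Yurinskii's coupling approximates them within $O_P(T^{-1/8})$ by a centered Gaussian vector $(\xi_0,\xi_1,\dots,\xi_K)$ with the same covariance. Construct this vector from the sums and one extra uniform variable, so that it is independent of $\mathcal F_{t_0}$. Its $K+1$ blocks are uncorrelated. For $a\ge1$, the covariance of $\xi_a$ is $\varrho\sigma^2\Sigma_a$, where
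$$\varrho=(\tau-t_0)/T\to1,\qquad\Sigma_a=\mathbb E[\pi^*(X,a)XX^\top]\succeq c\lambda_0I.$$
Let $e_1$ be the first coordinate vector. Since $e_1^\top X=1$, we have $M(f)=\xi_0+\sum_ae_1^\top\xi_a+o_P(1)$.

Define $Z^\circ\in\mathcal S$ by
$$S_a^\circ=T\{G_{t_0,a}+(\tau-t_0)\Sigma_a\}^{-1},\qquad b_a^\circ=S_a^\circ\Big\{T^{-1/2}\Big(\sum_{s\le t_0:\,A_s=a}X_s\epsilon_s-\lambda\theta_a\Big)+\xi_a\Big\}.$$
Note that $(S_a^\circ)^{-1}=\Sigma_a+o(1)$, with a deterministic error bound.

For $s>t_0$, (S3) and (S8) give $\mathbb P(A_s\ne A^*_s)\le C\ell^{-4}$. Replacing $A_s$ by $A_s^*$ for these $s$ changes $G_{\tau,a}/T$ by $O_P(\ell^{-4})$. It changes $T^{-1/2}\sum_s\mathbb I\{A_s=a\}X_s\epsilon_s$ by $O_P(\ell^{-2})$. The resulting i.i.d. part of $G_{\tau,a}/T$ is within $O_P(T^{-1/2})$ of its mean. Comparing with (S10) below, we obtain
$$|Z_\tau-Z^\circ|=O_P(\ell^{-2})=o_P(1/\ell).$$
Set $\Lambda^\circ=\kappa(Z^\circ)\log T$. Lemma 4(iii) gives $\Lambda-\Lambda^\circ=o_P(1+\Lambda^\circ)$.

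**Independence.** Let
$$D_0=\xi_0+\sum_ae_1^\top(S_a^\circ)^{-1}\Sigma_a^{-1}\xi_a .$$
Then $D_0=M(f)+o_P(1)$. Given $\mathcal F_{t_0}$, the vector $(D_0,b^\circ)$ is Gaussian, and $D_0$ is centered with variance $\sigma_*^2+o(1)$. Moreover,
$$\operatorname{Cov}(b_a^\circ,D_0\mid\mathcal F_{t_0})=S_a^\circ\,(\varrho\sigma^2\Sigma_a)\,\Sigma_a^{-1}(S_a^\circ)^{-1}e_1=\varrho\sigma^2e_1,$$
which does not depend on $a$. Thus $D_0$ is conditionally independent of the contrasts $b_a^\circ-b_1^\circ$.

Put $D=\sigma_*D_0/\mathbb V(D_0\mid\mathcal F_{t_0})^{1/2}$. It is $\mathcal N(0,\sigma_*^2)$ and is independent of $\mathcal F_{t_0}$ and the contrasts jointly. By Lemma 4(ii), these determine $\Lambda^\circ$. This proves (C4) and the theorem. ∎

## S2 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Use the scale $N=t$. By Lemma 2, there is a constant $A$ with $\mathbb P(|Z_{t-1}|\le A)\ge1/2$. Fix $x$ with $tg(x)^2\le1$, and write $h=h^{Z_{t-1}}_{X_t,A_t}(x,\cdot)$. On this event $|h|\le C$, and Lemma 1(iii) gives
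$$\mathbb E[|h|^2\mid\mathcal F_{t-1}]\ge c(1-Kc)^2\lambda_0\beta_0^2\,|J^{Z_{t-1}}(x)|^2\ge C^{-1}.$$
Hence $\mathbb E|\epsilon_th|\ge C^{-1}$, and Lemma 2 yields $\mathbb E|\Delta_t(x,\cdot)|\ge C^{-1}t^{-1/2}-C/t$. Integrate over such $x$ and use $Q_t\ge\|\Delta_t\|_1/K$. ∎

**Corollary 1.** Conditions (C1)–(C3) give $\hat v_T=\{1+o_P(1)\}\sqrt{\kappa\log T}+O_P(\sqrt\ell)$, where $\kappa=O_P(1)$. This proves the first claim. Part (a) follows because Lemmas 1(iii) and 4(i) give $\kappa\ge C^{-1}\mathbb P\{g(X)=0\}e^{-C|Z_\tau|^2}$.

In part (b), we have $\nu<\ell^{-4}$ for large $T$. Lemmas 1(ii) and 4(i) and the Cauchy–Schwarz inequality give $\mathbb E\kappa\le C\sqrt{\rho_\tau}$. By Lemma 3 with $\delta=T^{-1/4}$, this decays polynomially in $T$. Thus $\Lambda=o_P(1)$, and (C2) and (C4) finish the proof. ∎

## S3 Proof of Theorem 2

We begin with a pathwise bound. For $r<n$,
$$\pi_n-\pi_r=\sum_{t>r}w_t-(n-r)w_r .$$
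These are the classical Helmert contrasts of $(w_1,\dots,w_n)$. Their coefficient vectors are orthogonal to each other and to the constants, and have squared lengths $(T-r)(T-r-1)$. Parseval's identity gives
$$\sum_{t=1}^n\Big\|w_t-\frac{\pi_n}n\Big\|^2=\sum_{r<n}\frac{\|\pi_n-\pi_r\|^2}{(T-r)(T-r-1)}.$$
Since $u_t=(w_t-\pi_n/n)+(\pi_n-\pi_t)/n$, the sum $\sum_t\|u_t\|^2$ is at most four times the right side. Therefore
$$\mathbb E_\vartheta\Big[\sum_t\|u_t\|^2+\|\Delta_T\|^2\Big]\le e_T(\vartheta):=\mathbb E_\vartheta\Big[4\sum_{r<n}\frac{\|\pi_n-\pi_r\|^2}{(T-r)(T-r-1)}+\|\Delta_T\|^2\Big].$$

Given $\vartheta$, draw a context $X_0$ independently of the run. The triples $(\vartheta,H_t,X_0)$ and $(\vartheta,H_t,X_{t+1})$ have the same law. Hence
$$p_t(X_0,a)=\mathbb P_\Pi\{a^*_\vartheta(X_0)=a\mid H_t,X_0\}$$
is a martingale in $t$. With $d_s=\mathbb E_\Pi\|p_s-p_{s-1}\|^2$, orthogonality of its increments gives
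$$\mathbb E_\Pi\|\pi_n-\pi_r\|^2\le\sum_{s=r+1}^nd_s,\qquad\sum_{s>t}d_s\le1-\mathbb E_\Pi\|p_t\|^2=\bar\rho_t\le1.$$
It follows that
$$\int e_T\,d\Pi\le d_T+4\sum_{s=2}^n\frac{(s-1)\,d_s}{(T-1)(T-s)},\qquad\text{where}\quad\sum_{T>s}\frac{s-1}{(T-1)(T-s)}=\sum_{k<s}\frac1k. \tag{S9}$$
In particular, $\sum_{T\le N}\int e_T\,d\Pi\le5(1+\log N)$.

Finally, $\widehat V_T-V(\pi_T)=M(\pi/n)+M(u)-V(\Delta_T)$. By (S1) and (S2), its mean square under $\vartheta$ is at most $3(B/c)(1/n+e_T)$. Integrating over $\Pi$ and summing over $T$ proves the theorem. ∎

## S4 Proofs of Theorem 3 and Corollary 2

**The exceptional set.** By (S9), $\int\sum_Te_T/(1+\log T)\,d\Pi\le5$. Thus $\sum_Te_T(\vartheta)/\log T<\infty$ for almost every $\vartheta$. Choose $\delta_T\downarrow0$ so slowly that $\sum_Te_T/(\delta_T\log T)<\infty$, and set
$$E_\vartheta=\{T:Te_T>\delta_T\}.$$
Then (3) holds, and $Te_T\to0$ outside $E_\vartheta$.

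Equation (S9) also gives $\int\sum_Te_T\,d\Pi\le1+4\sum_t\bar\rho_t/t$. When this is finite, the same construction without the logarithm proves the last claim of the theorem.

**The average reward.** By martingale convergence and Fubini's theorem, for almost every $\vartheta$ we have $\|\pi_t-\pi_\infty\|\to0$ almost surely under $\mathbb P_\vartheta$. The first two conditional moments of $R_{t+1}$ therefore converge boundedly to those under $\pi_\infty$. Assumption 2 gives $\sigma_\infty^2>0$ and $\sup_t\mathbb E_\vartheta R_t^4<\infty$. By the stable martingale central limit theorem,
$$M(\pi/\sqrt n)/\sigma_\infty\xrightarrow{d}\mathcal N(0,1).$$
Outside $E_\vartheta$, the remaining error $\sqrt n\{M(u)-V(\Delta_T)\}$ is $o_P(1)$.

**The variance estimator.** Since $R_k=\Gamma_k(\pi_{k-1})$, (S1) gives
$$\mathbb E_\vartheta\big(\hat v_T-\mathsf v\{n^{-1/2}R_k\}\big)^2\le C\Big(Te_T+\frac1T\sum_{t\le n}\sup_{k\ge t}\mathbb E_\vartheta\|\pi_k-\pi_t\|^2\Big).$$
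This tends to zero outside $E_\vartheta$.

For $j=1,2$, the variable $R_k^j$ is a convergent conditional moment plus a martingale difference of bounded variance. Its average over $t<k\le T$ is thus bounded in $L^2$, and converges in $L^2$ to the limiting moment as $\min(t,T-t)\to\infty$. Averaging over $t$ gives $\mathsf v\{n^{-1/2}R_k\}^2\to\sigma_\infty^2$ in $L^1$. This proves (4). ∎

**Corollary 2.** The limits for $M(\pi/\sqrt n)$ and $\mathsf v\{n^{-1/2}R_k\}$ do not use clipping. The bound (S1) gains a factor $O(T^\eta)$. It therefore suffices to show, outside a set satisfying (3), that
$$T^{1+\eta}e_T\to0,\qquad T^{\eta-1}\sum_{t\le n}\sup_{k\ge t}\mathbb E_\vartheta\|\pi_k-\pi_t\|^2\to0.$$
We use $\|\pi_k-\pi_t\|\le\|p_k-p_t\|+C|c_k-c_t|$. For $r\ge T/2$, we have $|c_r-c_n|\le C(n-r)c_T/T$. Hence the terms involving $c_t$ contribute $O(T^{\eta-1}\sum_{t\le T}c_t^2)=o(1)$ to both expressions.

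For the terms involving $p_t$, the hypothesis implies $\sum_ss^\eta d_s<\infty$. Splitting at $T=2s$ shows that
$$\sum_{T>s}\frac{T^\eta(s-1)}{(T-1)(T-s)}\le Cs^\eta(1+\log s).$$
The construction of $E_\vartheta$ thus applies with the extra factor $T^\eta$, which gives the first limit.

By Doob's inequality, $\sup_{k\ge t}\mathbb E_\vartheta\|p_k-p_t\|^2$ has prior mean at most $4\bar\rho_t$. Its sum with weights $t^{\eta-1}$ is therefore finite for almost every $\vartheta$. Kronecker's lemma gives the second limit. ∎

## S5 Proof of Theorem 4

Choose increasing horizons $T_i$ with $2\varepsilon_{T_i}<(1-2c)2^{-i}/6$. A context has three kinds of independent components: an index $I$ with $\mathbb P(I=i)=2^{-i}$, a fair bit $\omega$, and uniform vectors $\Xi^i\in\mathbb F_2^{T_i+1}$ for $i\ge1$.

The parameter consists of vectors $\vartheta^i\in\mathbb F_2^{T_i+1}$. Under the prior all coordinates are independent. The first coordinate of each $\vartheta^i$ is Bernoulli$(1/3)$, and the others are fair. Label the arms $0$ and $1$, put $\chi^i=\omega+\langle\vartheta^i,\Xi^i\rangle\bmod2$, and let
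$$R(a)=\mathbb I\{a=\chi^I\}+\sum_{i\ge1}3^{-i}\chi^i+2\epsilon,$$
where $\epsilon$ is an independent fair bit. The rewards are bounded and have conditional variance one.

Each reward reveals every $\chi^i$, whichever arm is played. The $\vartheta^i$ are therefore independent under the posterior, and each has its prior distribution conditioned on the observed linear equations.

Fix $T=T_i$. With probability $\prod_{k=1}^T(1-2^{-k})>1/4$, the vectors $e_1,\Xi^i_1,\dots,\Xi^i_T$ form a basis. On this event exactly two values of $\vartheta^i$ remain, with posterior probabilities $2/3$ and $1/3$. They disagree about the best arm on half of the contexts with $I=i$. On those contexts, $p_T$ assigns the probabilities $2/3$ and $1/3$ to their respective best arms.

Each $\chi^j$ is a fair bit under every parameter, so only the first term of the reward can change the value. Given $H_T$ and all $\vartheta^j$ with $j\ne i$, the two possible values of $V(\pi_T)$ thus differ by
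$$2^{-i}\cdot\frac12\cdot\frac{1-2c}3>2\varepsilon_T.$$
Any estimate misses one of them by more than $\varepsilon_T$. Its error probability is at least $\frac14\cdot\frac13$. ∎

## S6 Proofs of the lemmas

**Lemma 1.** Let $\varphi(y)$ be the joint density of the $K$ normal variables, and put $\xi_j=(y_j-\alpha_j)/\sqrt{\beta_j}$.

(i) Each $\Psi_a$ is the integral of $\varphi$ over a fixed set. Every derivative of $\varphi$ in $(\alpha,\beta)$ is $\varphi$ times a polynomial in the $\xi_j$ and $\beta_j^{-1/2}$.

(ii) We have $J_{jk}=\beta_k^{-1/2}\,\mathbb E[\xi_k(\mathbb I\{j\text{ is largest}\}-\mathbb I\{j=a\})]$. The integrand vanishes when $a$ is largest. Apply the Cauchy–Schwarz inequality.

(iii) Let $a$ maximize $\alpha_a$, and let $\bar y=\max_{j\ne a}y_j$. Then
$$J_{aa}=(2\pi\beta_a)^{-1/2}\,\mathbb E\exp\{-(\alpha_a-\bar y)^2/(2\beta_a)\}.$$
Apply Jensen's inequality with $\mathbb E(\alpha_a-\bar y)^2\le2\gamma^2+2K\max_j\beta_j$.

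(iv) For $a\ne j$, the quantity $-J_{aj}$ is the integral of $\varphi$ over $\{y_a=y_j=\max_ky_k\}$, with respect to all coordinates except $y_j$. We have $|\nabla\varphi|\le C(1+|\xi|^2)\varphi$. The region $|\xi|^2\le4\ell$ thus contributes at most $C\ell|J_{aj}|$ to $|\nabla J_{aj}|$. Elsewhere,
$$|\nabla\varphi|\le Ce^{-\ell}(1+|\xi|^2)e^{|\xi|^2/4}\varphi,$$
whose integral is at most $Ce^{-\ell}\beta_j^{-1/2}$. The diagonal entries satisfy $J_{aa}=-\sum_{j\ne a}J_{aj}$, because a common shift of $\alpha$ does not change $\Psi$. ∎

**Lemma 2.** The compensator of $G_{t,a}-\lambda I$ is at least $c\lambda_0tI$. Azuma's inequality, applied to each entry, gives $G_{t,a}\succeq(c\lambda_0t/2)I$ except with probability $Ce^{-t/C}$. Since $G_{t,a}\succeq\lambda I$ always, $S_{t,a}$ has bounded moments of all orders. Burkholder's and Hölder's inequalities give the same for
$$b_{t,a}=N^{-1/2}S_{t,a}\Big(\sum_{s\le t:\,A_s=a}X_s\epsilon_s-\lambda\theta_a\Big). \tag{S10}$$

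At time $t$ only the block $a=A_t$ changes. Omitting its index, we have
$$S_t-S_{t-1}=-N^{-1}S_tX_tX_t^\top S_{t-1},\qquad b_t-b_{t-1}=N^{-1/2}S_tX_t\epsilon_t-N^{-1}S_tX_tX_t^\top b_{t-1}.$$
Thus $Z_t-Z_{t-1}$ is the martingale difference $N^{-1/2}S_{t-1}X_t\epsilon_t$, placed in the block $b_{A_t}$, plus a term of order $1/N$ in every $L^p$. Burkholder's inequality gives the bound on $Z_k-Z_t$. Taylor's theorem on $\mathcal S$, with Lemma 1(i), gives the expansion of $\Delta_t$. ∎

**Lemma 3.** If $g(x)>\delta$, a posterior draw can miss $a^*(x)$ only when $\max_a|\tilde\theta_a-\theta_a|\ge\delta/(2L)$. Lemma 2 with $N=t$ gives $\mathbb E|\tilde\theta_a-\theta_a|^{2p}\le Ct^{-p}$. Markov's inequality proves the first claim.

At the scale $N=s$, Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$\mathbb E\|h^{Z_{s-1}}_{X_s,A_s}\|^2\le C\,\mathbb E\big[|Z_{s-1}|^2\,\mathbb E_X\{1-p_{s-1}(X,a^*(X))\}\big]\le C\sqrt{\rho_{s-1}}.$$
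The second claim follows from Lemma 2 with $s=T$. For the third, apply (S5) to $\eta_s=(s-1)n^{-1/2}\Delta_s\mathbb I\{s\le\tau\}$. Its martingale part has mean square at most $C\sqrt{\rho_{s-1}}$, and its remainder has mean square at most $C/n$. ∎

**Lemma 4.** (i) We have
$$q_z(f)=\mathbb E_X\sum_a\frac{f(X,a)^2\{\mu_a(X)^2+\sigma^2\}}{\pi^z(X,a)}-V(f)^2.$$
This is at most $C\|f\|^2$. Conditioning on the context and action shows that it is at least $\sigma^2\|f\|^2$. The bounds on $\kappa$ follow from $\pi^z\ge c$ and
$$\lambda_0\beta_0^2\le\mathbb E_{X'}(x^\top S_{a'}X')^2\le C|z|^2.$$

(ii) A common shift of the $b_a$ shifts all $\alpha_a$ equally. It leaves $\pi^z$, $J^z$ and $h^z$ unchanged.

(iii) Lemma 1(iv) and Grönwall's inequality along the segment from $z'$ to $z$ give, pointwise in $x$,
$$|J^z-J^{z'}|\le C\delta\,(|J^{z'}|+e^{-\ell}).$$
Put $j=\|J^{z'}\|+e^{-\ell}$. Uniformly in $(x',a')$, we obtain $\|h^z\|,\|h^{z'}\|\le C_Aj$ and $\|h^z-h^{z'}\|\le C_A\delta j$. By (S4) and the formula for $q_z$, we also have $|\pi^z-\pi^{z'}|\le C\delta$ and $|q_z(f)-q_{z'}(f)|\le C\delta\|f\|^2$. Hence $|\kappa(z)-\kappa(z')|\le C_A\delta j^2$. Finally, (i) gives $j^2\le C\{\kappa(z')+e^{-2\ell}\}$. ∎
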